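\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hb}{\mathrm{h}_2}

\title{The cost of learning $k$-body Hamiltonians without GHZ states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Flammia, Preskill and Tong learn a $k$-body Hamiltonian with $M$ unknown Pauli terms to $\ell^p$ error $\epsilon$, for $1\le p\le2$, in total evolution time $\tO(M^{1/2+1/p}/\epsilon)$. They use non-adaptive experiments with Pauli pulses and large GHZ states. Their protocol tolerates a constant state preparation and measurement (SPAM) error on the whole register, but not a constant error on every qubit. We ask what the second kind of robustness costs. For non-adaptive Pauli pulses and every fixed $k\ge2$, the optimal time is $M^{1-1/k+1/p}/\epsilon$ up to logarithmic factors. Our protocol needs only product states and single-qubit operations, while the matching lower bound allows arbitrary entangled states and measurements. We also show that for $k\ge3$, even without noise, replacing the GHZ states by product states raises the time to at least $M^{3/4-1/(2k)+1/p}/\epsilon$, again up to logarithmic factors. Within their experimental model this settles a question of Ma et al.: product states attain the GHZ scaling for two-body Hamiltonians, and cannot attain it from three-body Hamiltonians on.
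\end{abstract}

\section{Introduction}

When the interactions in a quantum device are sparse but their locations are unknown, it is not clear how to divide the device into small pieces that can be characterized separately. Ma, Flammia, Preskill and Tong~\cite{MFPT} avoid dividing it. They use random Pauli pulses to make the Hamiltonian diagonal in a product basis, measure energy differences with GHZ states, and recover the coefficients by compressed sensing. Every experiment is fixed in advance, and all entangling operations are confined to the preparation of the initial state.

That protocol tolerates SPAM errors of small constant diamond norm on all $n$ qubits together. In a device, however, each qubit has its own error rate $\gamma$. The GHZ states involve about $n/2$ qubits, so their signal is reduced by a factor $e^{-\Omega(\gamma n)}$. This suggests the following question.
\begin{quote}
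\emph{How much evolution time is needed if every qubit suffers a small constant SPAM error?}
\end{quote}
We answer it for non-adaptive Pauli pulses. We then turn to a related question that is left open in the discussion section of~\cite{MFPT}: can product states achieve the scaling obtained there with GHZ states?

\paragraph{Main results.}
The unknown Hamiltonian has at most $M$ Pauli terms, each of weight at most $k$, with coefficients in $[-1,1]$. Throughout, $k\ge2$ is fixed and implicit constants may depend on it. The notation $\tO$ hides factors polylogarithmic in $n$, $M$, $1/\epsilon$ and the inverse failure probability. The informal statements are for $1\le p\le2$, and the formal ones cover $1\le p\le\infty$.

\begin{thm*}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:spam}]
A non-adaptive protocol with product states, Pauli pulses and single-qubit Pauli measurements achieves $\ell^p$ error $\epsilon$ in total evolution time
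\[
T=\tO\!\left(\frac{M^{1-1/k+1/p}}{\epsilon}\right),
\]
and tolerates a small constant SPAM error on every qubit. Under such errors, every protocol with non-adaptive Pauli pulses needs $T=\Omega(M^{1-1/k+1/p}/\epsilon)$, whatever states and measurements it uses.
\end{thm*}

\begin{thm*}[Informal version of Theorem~\ref{thm:product}]
Let $k\ge3$. Even without noise, every non-adaptive protocol with product states, Pauli pulses and single-qubit Pauli measurements needs
\[
T=\Omega\!\left(\frac{M^{3/4-1/(2k)+1/p}}{\epsilon\log^3M}\right).
\]
\end{thm*}

For $k=2$, the scaling of~\cite{MFPT} therefore survives both the loss of the GHZ states and the stronger noise. For $k\ge3$, either change alone costs a power of $M$. Table~\ref{tab} lists the exponents. The lower bounds assume that $n$ and $1/\epsilon$ are at least a fixed polynomial in $M$, a regime that the guarantee of~\cite{MFPT} covers. We do not determine the exact exponent for noiseless product states.

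\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Initial states & SPAM error & Upper bound & Lower bound proved here\\
\midrule
GHZ & constant in total & $1/2$ \cite{MFPT} & \\
product & none & $1-1/k$ & $3/4-1/(2k)$, for $k\ge3$\\
arbitrary & constant per qubit & $1-1/k$ & $1-1/k$\\
\bottomrule
\end{tabular}
\caption{The exponent $\alpha$ in $T\approx M^{\alpha+1/p}/\epsilon$, for non-adaptive Pauli pulses and $1\le p\le2$. The first two rows use single-qubit Pauli measurements.}
\label{tab}
\end{table}

\paragraph{Techniques.}
The protocol combines Hamiltonian reshaping~\cite{HTFS,MFPT} with robust phase estimation~\cite{KLY} and random hashing. Hashing has been used for sparse Hamiltonians before~\cite{YSHY}, and Abbas et al.~\cite{Abbas} use it to isolate one term of the whole Hamiltonian. We isolate one term \emph{at each qubit}, on many qubits at once, and reconcile the resulting estimates by a linear program.

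For the lower bounds we add terms that record the state of the qubits carrying the coefficients of interest. With SPAM errors, the mechanism is spin-bath dephasing~\cite{Zurek}. Without noise, the records must appear in the learner's own measurement outcomes, and the main work is to prove that no pulse sequence avoids them while keeping a strong signal. To pass from records to information, we use a compensating rotation in the spirit of~\cite{EMD} and a logarithmic Sobolev inequality as in~\cite{ALPC}.

\paragraph{Prior work.}
Huang, Tong, Fang and Su~\cite{HTFS} reach the Heisenberg limit with SPAM robustness when the terms are known and have bounded degree. Bakshi, Liu, Moitra and Tang~\cite{BLMT} handle unknown terms with adaptive multi-qubit control. SPAM-robust learning, including that of sparse $k$-body structure, is also studied in~\cite{XLC}.

The closest upper bound is due to Shin and Tong~\cite[Theorem~11]{ST}. With product states and single-qubit operations, they obtain time $\tO(M\sqrt n/\epsilon)$ for $\ell^2$ error and $\tO(M/\epsilon)$ for $\ell^\infty$ error. Theorem~\ref{thm:upper} matches the second bound. In the first, it replaces $\sqrt n$ by $M^{1/2-1/k}$. This factor equals $1$ for $k=2$, is $\cO(\sqrt n)$ for $k=3$, and is smaller than $\sqrt n$ whenever $n>M^{1-2/k}$. Their protocol has the advantage of much less frequent control.

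For unrestricted control, lower bounds are proved in~\cite{MFPT,CLS,ST}. In particular, $\ell^2$ error $\epsilon$ requires time $\Omega(M^{1-1/(2k)}/\epsilon)$~\cite[Theorem~10]{ST}. Such bounds apply to the GHZ protocol as well, so they cannot separate it from other protocols. Ours concern restricted control and exceed the time that the GHZ protocol uses.

\paragraph{Applications.}
Both applications in~\cite{MFPT} are two-body. For power-law interactions, Theorem~\ref{thm:upper} recovers their time $\tO(n^{1+2/p}/\epsilon)$ with product states and per-qubit SPAM errors. In the sparse Sachdev--Ye model, each pair interacts with probability $\mathfrak p\ge n^{-a}$, for a constant $a<1$. With high probability there are $\cO(n^2\mathfrak p)$ terms, each qubit meets $\cO(n\mathfrak p)$ of them, and all coefficients are $\cO(\sqrt{\log n})$. After rescaling, Remark~\ref{rem:degree} gives time $\tO(\sqrt{\mathfrak p}\,(n^2\mathfrak p)^{1/2+1/p}/\epsilon)$, which improves their bound by the factor $\sqrt{\mathfrak p}$.

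\section{Overview}

This section explains the exponents informally. The proofs do not rely on it.

\paragraph{The Hamiltonian learning protocol.}
Suppose a qubit meets $\Delta$ terms, and the pulses preserve each term with probability about $1/\Delta$. A given term is then alone on that qubit in about one experiment out of $\Delta$, so time $T$ determines its coefficient to accuracy $\Delta/T$. At most $kM/\Delta$ qubits meet more than $\Delta$ terms, and only $\cO((M/\Delta)^k)$ terms are supported on these qubits. For $p\le k$, the error is dominated by $\Delta=M^{1-1/k}$.

\paragraph{Lower bounds.}
The hard instances place about $M$ unknown signs, on coefficients of size $h$, among $m\approx M^{1/k}$ qubits called \emph{hubs}. The hubs sit at random positions, so pulses chosen in advance cannot tell their terms from additional terms that connect them to other qubits. With SPAM errors, a hub remains coherent only if few of its $M/m$ additional terms survive. Its terms of interest are then suppressed as well, which forces $T\gtrsim M/(mh)$.

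Without noise the learner has more freedom, because parities of many outcomes can be insensitive to the additional terms. We show that, after discarding a few exceptional hubs, the signal left in one experiment is still no more than that of about $\sqrt M$ terms. An experiment of duration $t$ then yields about $ht\sqrt m\,M^{1/4}$ bits at most, whereas $\Omega(M)$ bits are needed.

\section{Notations}

We write $H=\sum_P\mu_PP$, where $P$ ranges over the non-identity Pauli operators of weight at most $k$. At most $M$ coefficients are nonzero, and $|\mu_P|\le1$. The number of nonzero terms acting on qubit $i$ is $\deg(i)$, so that $\sum_i\deg(i)\le kM$. For a set $c$ of qubits and a sign vector $x$, let $Z_c=\prod_{i\in c}Z_i$ and $x_c=\prod_{i\in c}x_i$. We put $(y)_+=\max\{y,0\}$. Logarithms are natural, and $\hb$ is the binary entropy.

The Bhattacharyya coefficient of two distributions is $\BC(\mathsf P,\mathsf Q)=\sum_y\sqrt{\mathsf P(y)\mathsf Q(y)}$. It is jointly concave, multiplicative over products, and does not decrease under data processing. It satisfies $\TV^2\le1-\BC^2$, where $\TV$ is the total variation distance. If the distributions come from applying one measurement to two pure states, $\BC$ is at least the modulus of their inner product.

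\section{Background}

\subsection{Hamiltonian reshaping}

Let $\mathcal G$ be a group of Pauli operators modulo phases. The average $H_{\rm eff}=\E_{Q\in\mathcal G}\,QHQ$ consists of the terms of $H$ that commute with all of $\mathcal G$. We say that these terms \emph{survive}. Divide a time $t$ into $r$ equal steps, and conjugate each step by an independent uniform element of $\mathcal G$. The averaged channel is within
\begin{equation}\label{eq:reshape}
4M^2t^2/r
\end{equation}
of evolution under $H_{\rm eff}$ in diamond norm. Indeed, the two channels for one step agree to first order, and each has Taylor remainder at most $2M^2(t/r)^2$ because $\|H\|,\|H_{\rm eff}\|\le M$. This is the argument of~\cite[Appendix~A]{MFPT}, applied to a general group.

\subsection{Robust frequency estimation}

We need a form of robust phase estimation~\cite{KLY} in which the data become unreliable at an unknown stage.

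\begin{lem}\label{lem:rpe}
Let $|\mu|\le1$, $t_s=2^s$, and $F_0,\dots,F_L\in\mathbb C$. Set $y_{-1}=0$ and
\[
y_s=y_{s-1}+\frac{\arg(F_se^{-2\ii y_{s-1}t_s})}{2t_s},\qquad \arg\in(-\pi,\pi],\quad\arg0=0.
\]
If $0\le s'\le L$ and $|F_s-e^{2\ii\mu t_s}|\le1/2$ for all $s\le s'$, then $|y_L-\mu|\le2/t_{s'}$.
\end{lem}

\begin{proof}
For $s\le s'$, the phase of $F_s$ is correct to within $\pi/6$. If $2t_s|y_{s-1}-\mu|\le2$, the argument does not wrap around, since $2+\pi/6<\pi$. Hence $|y_s-\mu|\le\pi/(12t_s)$. The hypothesis holds at $s=0$, and the conclusion implies it at $s+1$. The stages after $s'$ move the estimate by at most $\sum_{s>s'}\pi/(2t_s)\le\pi/(2t_{s'})$. Finally, $\pi/12+\pi/2<2$.
\end{proof}

\section{The Hamiltonian learning protocol}

\subsection{The experimental setup}

\begin{defn}[Pauli-pulse experiment]\label{def:exp}
An experiment prepares a state of the $n$ qubits and possibly ancillas, lets the system evolve forward under $H$ with finitely many instantaneous Pauli pulses, and ends with a measurement. Its \emph{schedule} consists of the duration, the pulses and their times. It is a \emph{product experiment} if it has no ancillas, starts from a product state, and measures each qubit in a predetermined Pauli basis.
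\end{defn}

Only classical information passes between experiments. A protocol is \emph{non-adaptive} if all its experiments are chosen, possibly at random, before any is run. It has total evolution time $T$ if the durations always sum to at most $T$. The experiments of~\cite{MFPT} differ from product experiments only in their initial states.

\begin{defn}[Local SPAM error]\label{def:spam}
Local SPAM error of strength $\gamma$ applies an unknown single-qubit channel to each system qubit after the preparation, and another before the measurement. Each of these channels $\mathcal E$ satisfies $\frac12\|\mathcal E-\mathcal I\|_\diamond\le\gamma$.
\end{defn}

The protocol has two parameters. The first is a power of two $\Delta\ge\max_i\deg(i)$, which we can always take below $2M$. The second is a time $t_*=2^L\ge\Delta$. Stage $s\in\{0,\dots,L\}$ uses
\[
t_s=2^s,\qquad \Delta_s=\min\{\Delta,t_*/t_s\},\qquad 2^g=32\Delta_s,
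\]
and repeats the following product experiment with fresh randomness.
\begin{enumerate}
\item Choose a uniformly random Pauli axis for each qubit. Rename its Pauli operators cyclically so that this axis is $Z$.
\item Give each qubit an independent uniform label $\xi_i\in\mathbb F_2^g$, and independently declare it a \emph{probe} with probability $1/2$.
\item Prepare the probes in $|+\rangle$ and the other qubits in $|0\rangle$.
\item Evolve for time $t_s$, reshaping in $64M^2t_s^2$ steps with the group generated by all $Z_i$ and all $\prod_iX_i^{\zeta\cdot\xi_i}$, $\zeta\in\mathbb F_2^g$.
\item According to a fair coin, measure every qubit in $X$ or every qubit in $Y$.
\end{enumerate}
A Pauli operator commutes with this group exactly when it has the form $Z_c$ in the renamed axes, with $\sum_{i\in c}\xi_i=0$.

\subsection{Learning a coefficient from one qubit}

Let $P$ be a candidate term, whose coefficient may be zero, and let $i\in\supp P$. An experiment is \emph{useful for $(P,i)$} if $P$ commutes with its group and $i$ is the only probe in $\supp P$. The learner can check this condition. It holds with probability at least $6^{-k}/(32\Delta_s)$.

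\begin{lem}\label{lem:signal}
Let $\gamma\le1/(32(k+1))$ and $\Delta_s\ge\deg(i)$. Conditioned on the experiment being useful for $(P,i)$, the mean outcome on qubit $i$ is within $3/16$ of $\cos(2\mu_Pt_s)$ for an $X$ measurement, and of $\sin(2\mu_Pt_s)$ for a $Y$ measurement.
\end{lem}

\begin{proof}
Let $Q\ne P$ be a term acting on $i$. If $Q$ has the same support as $P$, it is not diagonal in the chosen axes and does not survive. Otherwise its label sum is uniform and independent of that of $P$, because two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So the probability that some such $Q$ survives is at most $\deg(i)/2^g\le1/32$. This event contributes at most $1/16$ to the error.

Suppose no such $Q$ survives, and write $P=Z_iZ_c$. All other surviving terms commute with $P$, $X_i$ and $Y_i$. With $\phi=2\mu_Pt_s$, evolution under $H_{\rm eff}$ maps
\[
X_i\mapsto\cos\phi\,X_i-\sin\phi\,Y_iZ_c,\qquad
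Y_i\mapsto\cos\phi\,Y_i+\sin\phi\,X_iZ_c .
\]
The ideal means are thus $\cos\phi$ and $\sin\phi$. The measurement error on $i$ changes them by at most $2\gamma$. The evolved observables have norm one and act on at most $k$ qubits, so preparation errors change them by at most $2k\gamma$. These sum to at most $1/16$. The reshaping error~\eqref{eq:reshape} is at most another $1/16$.
\end{proof}

Run $N_s=C\Delta_s\log(2n(L+1)/\delta)$ experiments in stage $s$, where $C$ is a large constant. For each $(P,i)$, form $F_s$ from the average $X$ and $Y$ outcomes on $i$ in the useful experiments, as its real and imaginary parts. Let $\widetilde\mu_{P,i}$ be the output $y_L$ of Lemma~\ref{lem:rpe}.

\begin{lem}\label{lem:local}
If $\gamma\le1/(32(k+1))$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:local}
|\widetilde\mu_{P,i}-\mu_P|\le\frac{4(1+\deg(i))}{t_*}\qquad\text{for all $P$ and all $i\in\supp P$.}
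\end{equation}
The total evolution time is $\cO(t_*\log(2\Delta)\log(2n(L+1)/\delta))$.
\end{lem}

\begin{proof}
There are at most $k(4n)^k$ pairs $(P,i)$. By the Chernoff, Hoeffding and union bounds, with probability at least $1-\delta$ all the empirical averages are within $1/16$ of their means. Lemma~\ref{lem:signal} then gives $|F_s-e^{2\ii\mu_Pt_s}|\le\sqrt2/4$ whenever $\Delta_s\ge\deg(i)$. These stages form a nonempty initial segment, and the last has $t_s\ge t_*/(2(1+\deg(i)))$. Lemma~\ref{lem:rpe} proves~\eqref{eq:local}. The time bound follows from $\sum_s\min\{\Delta t_s,t_*\}=\cO(t_*\log(2\Delta))$.
\end{proof}

\subsection{Combining the estimates}

The best estimate of $\mu_P$ comes from the qubit of smallest degree in $\supp P$, but the degrees are unknown. We treat them as variables. By linear programming, find $y_P\in\mathbb R$ and $b_i\ge0$ such that
\begin{equation}\label{eq:lp}
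\sum_ib_i\le kM,\qquad |\widetilde\mu_{P,i}-y_P|\le\frac{4(1+b_i)}{t_*}\quad\text{for all $P$ and all $i\in\supp P$.}
\end{equation}
The output $\widehat{\boldsymbol\mu}$ keeps the $M$ entries of $\mathbf y$ of largest modulus and sets the others to zero.

\begin{thm}[Learning with product states and local SPAM errors]\label{thm:upper}
Let $1\le p\le\infty$ and $0<\epsilon,\delta<1$. Suppose the local SPAM error has strength at most $1/(32(k+1))$. For a suitable $t_*$, the protocol above satisfies $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_p\le\epsilon$ with probability at least $1-\delta$. It uses $\tO(M)$ non-adaptive product experiments, polynomial classical post-processing, and total evolution time
\[
T=\tO\!\left(\frac{M^{1+(1/p-1/k)_+}}{\epsilon}\right).
\]
\end{thm}

\begin{proof}
Assume~\eqref{eq:local}. Then the true coefficients and degrees satisfy~\eqref{eq:lp}, so the program is feasible. Every solution obeys
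\[
|y_P-\mu_P|\le\frac4{t_*}(2+e_P),\qquad e_P=\min_{i\in\supp P}\bigl(b_i+\deg(i)\bigr).
\]
For $e>0$, at most $2kM/e$ qubits have $b_i+\deg(i)\ge e$. They support at most $(8kM/e)^k$ candidates. The $j$th largest $e_P$ is therefore at most $8kMj^{-1/k}$.

Let $J$ be the union of the supports of $\boldsymbol\mu$ and $\widehat{\boldsymbol\mu}$, so $|J|\le2M$. The vector $\widehat{\boldsymbol\mu}$ is a best $M$-sparse approximation to the restriction $\mathbf y_J$, and $\boldsymbol\mu$ is $M$-sparse. Hence
\[
\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_p\le2\|\mathbf y_J-\boldsymbol\mu\|_p
\le\frac{\cO(M)}{t_*}\bigl\|(j^{-1/k})_{j\le2M}\bigr\|_p
=\cO\!\left(\frac{M^{1+(1/p-1/k)_+}\log^{1/k}(2M)}{t_*}\right),
\]
where the last step compares the $\ell^p$ norm with the $\ell^k$ norm. Take the least power of two $t_*\ge\Delta$ that makes this at most $\epsilon$, and apply Lemma~\ref{lem:local}.
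\end{proof}

\begin{rem}\label{rem:degree}
If a smaller degree bound $\Delta$ is known, take $y_P=\widetilde\mu_{P,i}$ for any $i\in\supp P$. The same thresholding gives error $\cO(\Delta M^{1/p}/t_*)$, and so $T=\tO(\Delta M^{1/p}/\epsilon)$.
\end{rem}

\section{Lower bounds}

In this section, a protocol \emph{learns to error $\epsilon$} if, for every admissible $H$, its $\ell^p$ error is at most $\epsilon$ with probability at least $2/3$. We allow $1\le p\le\infty$ and assume that $M$ exceeds a constant depending on $k$.

\subsection{Model of the hard instances}

All terms in our instances are products of $Z$ operators. Given a schedule of duration $t$, let $s_v(\tau)=\pm1$ according to whether the product of the pulses up to time $\tau$ commutes or anticommutes with $Z_v$. The evolution under $H=\sum_c\mu_cZ_c$ is then
\begin{equation}\label{eq:diag}
\exp\Bigl(-\ii\sum_c\mu_cw_cZ_c\Bigr),\qquad w_c=\int_0^t\prod_{v\in c}s_v(\tau)\,d\tau,
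\end{equation}
followed by a known Pauli operator. We absorb that operator into the measurement. This preserves Pauli bases and is compatible with depolarizing noise. Note that $|w_c|\le t$.

Take $k$ disjoint groups $V_1,\dots,V_k$ of $m$ qubits each, called \emph{hubs}. A \emph{target} is a set $a$ containing one hub from each group. There are $S=m^k$ targets. The instances have the form
\begin{equation}\label{eq:instance}
H=h\sum_{a}\theta_aZ_a+H',\qquad h=12\,\epsilon S^{-1/p},
\end{equation}
with independent uniform signs $\theta_a$. The terms of $H'$ have independent coefficients, uniform in $[-1,1]$.Let $\omega$ collect all the random data of the instance except $\theta$, including the positions of the qubits. We reveal $\omega$ to the learner after the experiments. We also condition on the protocol's internal randomness, and average over it at the end. Write $\theta^a$ for $\theta$ with the sign at $a$ flipped.

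A wrong sign means an error of at least $h$ in that coefficient, so an estimate with error at most $\epsilon$ gets at most $S/12$ signs wrong. A protocol that learns to error $\epsilon$ therefore gives guesses $\widehat\theta_a$ with
\begin{equation}\label{eq:signs}
\frac1S\sum_a\Pr[\widehat\theta_a\ne\theta_a]\le\frac13+\frac1{12}=\frac5{12}.
\end{equation}
We will also use that, for $\alpha$ uniform in $[-1,1]$, $|w|\ge1$ and any real $\phi$,
\begin{equation}\label{eq:sine}
\E\sin^2(2\alpha w+\phi)=\frac12-\frac{\cos(2\phi)\sin(4w)}{8w}\ge\frac38 .
\end{equation}

\subsection{Lower bound with local SPAM errors}

\begin{thm}\label{thm:spam}
Let $k\ge2$, $n\ge kM$, $\epsilon\le1/(12M)$ and $0<\gamma<1$. Suppose each system qubit is independently replaced by the maximally mixed state with probability $\gamma$ after the preparation, and again before the measurement. Consider a protocol of Pauli-pulse experiments whose schedules are chosen in advance. Its states and measurements are arbitrary, may use noiseless ancillas, and may depend on earlier outcomes. If it learns to error $\epsilon$, then
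\[
T=\Omega\!\left(\gamma^{2k-2}\,\frac{M^{1+(1/p-1/k)_+}}{\epsilon}\right).
\]
\end{thm}

This noise satisfies Definition~\ref{def:spam}, so the bound matches Theorem~\ref{thm:upper} for every small constant $\gamma$.

\begin{proof}
Let $m^k\le M/2$ and $D=\lfloor M/(2km)\rfloor$. Give each hub $i$ a collection of $D$ \emph{decoys} $\alpha Z_iZ_c$, where $c$ is a set of $k-1$ qubits used by no other term. The decoys form $H'$. The instance has at most $M$ terms and uses at most $kM$ qubits, which we place by a uniformly random injection into the register.

Fix a target $a$ and a schedule of duration $t$. Given $\omega$, let $b$ be the supremum of $1-\BC$ between the outcome distributions for $\theta$ and $\theta^a$, over all $\theta$, states and measurements. The two evolutions differ by $e^{\pm2\ii hw_aZ_a}$. After purifying the input, the resulting states have overlap at least $|\cos(2hw_a)|$. Thus
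\begin{equation}\label{eq:basic}
b\le1-|\cos(2hw_a)|\le\min\{2h^2w_a^2,\ 2ht\}.
\end{equation}

Call a decoy $\alpha Z_iZ_c$ \emph{hidden} if all qubits of $c$ are replaced at both ends of the experiment. This has probability $\gamma^{2k-2}$, independently for different decoys. A hidden decoy acts on the rest of the system as $e^{\pm\ii\alpha wZ_i}$ with a uniform unobserved sign, where $w=w_{\{i\}\cup c}$. Together, the hidden decoys of $i$ multiply its off-diagonal entries by $\lambda_i=\prod\cos(2\alpha w)$. This channel dephases $i$ completely with probability $1-|\lambda_i|$, and otherwise applies $I$ or $Z_i$.

If every hub in $a$ is completely dephased, the output does not depend on $\theta_a$. In all other cases the bound in~\eqref{eq:basic} still applies. Joint concavity of $\BC$ gives
\begin{equation}\label{eq:dephased}
b\le2ht\sum_{i\in a}\E_{\rm noise}|\lambda_i|.
\end{equation}

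Let $K_i$ count the decoys of $i$ with $|w|\ge1$. For each of them,~\eqref{eq:sine} implies $\E_\alpha|\cos(2\alpha w)|\le\sqrt{5/8}<4/5$. Averaging over the noise and the coefficients, we get $\E|\lambda_i|\le(1-\beta)^{K_i}$, where $\beta=\gamma^{2k-2}/5$.

Given the position of $i\in a$, the positions of $a\setminus\{i\}$ and of the $D$ decoy sets of $i$ are exchangeable. If $K$ of these $D+1$ terms have $|w|\ge1$, it follows that
\[
\E\bigl[\mathbf 1_{|w_a|\ge1}(1-\beta)^{K_i}\bigr]=\frac{\E[K(1-\beta)^{K-1}]}{D+1}\le\frac1{\beta D},
\]
since $K(1-\beta)^{K-1}\le\sum_{0\le j<K}(1-\beta)^j\le1/\beta$. Use~\eqref{eq:dephased} when $|w_a|\ge1$ and~\eqref{eq:basic} otherwise. As $h\le1/D$, we obtain
\[
\E b\le\frac{2kht}{\beta D}+2h^2t\le\frac{4kht}{\beta D}.
\]

The value $b_j$ for the $j$th schedule is a supremum over states and measurements. By induction on the experiments, the full transcripts therefore satisfy $\BC\ge\prod_j(1-b_j)\ge1-\sum_jb_j$. Their expected total variation distance is at most $\sqrt{8khT/(\beta D)}$. As in Assouad's lemma~\cite{Yu}, any guess of $\theta_a$ fails with probability at least $(1-\E\,\TV)/2$. By~\eqref{eq:signs},
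\[
T\ge\frac{\beta D}{288\,kh}=\Omega\!\left(\frac{\beta Mm^{k/p-1}}{\epsilon}\right).
\]
Take $m=\lfloor(M/2)^{1/k}\rfloor$ if $p\le k$, and $m=1$ otherwise.
\end{proof}

\subsection{Lower bound for noiseless product states}\label{sec:product}

\begin{thm}\label{thm:product}
Let $k\ge3$, $n\ge M^2$ and $\epsilon\le1/(12M^2)$. A non-adaptive protocol of noiseless product experiments that learns to error $\epsilon$ has
\[
T=\Omega\!\left(\frac{M^{3/4-1/(2k)+1/p}}{\epsilon\log^3M}\right).
\]
\end{thm}

We use~\eqref{eq:instance} with $m=\lfloor(M/(2k+1))^{1/k}\rfloor$. Let $d=m^{k-1}$, and let $\mathcal B_\ell$ consist of the $d$ sets containing one hub from each group other than $V_\ell$. For each $\ell$, add $d$ new qubits, called the \emph{witnesses} of $V_\ell$. A witness $j$ of $V_\ell$ contributes $2m$ terms to $H'$:
\begin{itemize}
\item $Z_jZ_i$ for every $i\in V_\ell$;
\item $Z_jZ_B$ for every $B$ in its own independent, uniformly random $m$-element subset of $\mathcal B_\ell$.
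\end{itemize}
There are $(2k+1)S\le M$ terms, on $k(m+d)\le M$ qubits. We place these qubits by a uniformly random injection into the first $M^2$ positions. The outcomes on unused qubits carry no information and will be ignored.

Fix one product experiment, with outcome $\mathsf Y$, and let $I_\omega$ be the mutual information between $\theta$ and $\mathsf Y$ for fixed $\omega$. We make two reductions. First, a mixed product state is a mixture of pure product states, and revealing the component can only help the learner. So we assume that the input is pure. Second, we draw the positions independently. Qubits assigned the same position are regarded as separate qubits with the same preparation, pulses and measurement basis. There is no collision with probability at least $1/2$, and $I_\omega\ge0$. The mean of $I_\omega$ under the injection is thus at most twice its mean under independent positions.

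For a position $v$, set $\eta_v=0$ if it is measured in $Z$. Otherwise let $\eta_v\le1/2$ be the smaller of the two $Z$-basis probabilities of its initial state. We write $v_i$ for the position of hub $i$.

The next construction describes what the outcomes record about the hubs. Let $\mathcal X$ be a set of hubs. Consider an auxiliary measurement in which the witnesses keep their bases, but all hubs are measured in $Z$, giving $x\in\{\pm1\}^{km}$. Let $W$ consist of the witness outcomes, together with $x_i$ for every hub that lies in $\mathcal X$ or was originally measured in $Z$. The law of $(x,W)$ does not depend on $\theta$, since the targets only contribute a phase determined by $x$. Given $W$, draw an independent second sample $x'$ from the conditional law of $x$, and set $z_i=x_ix_i'$.

\begin{lem}\label{lem:info}
For every $\omega$ and $\mathcal X$, we have $I_\omega\le km\log2$ and
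\[
I_\omega\le\sum_{i\in\mathcal X}\hb(\eta_{v_i})+8h^2\sum_aw_a^2\Pr[z_a=-1\mid\omega].
\]
\end{lem}

\begin{proof}
The witness outcomes alone are independent of $\theta$, and the hubs produce $km$ bits. This proves the first bound.

For the second, we may remove from $\mathcal X$ the hubs already measured in $Z$. Let $\mathsf Y'$ be the outcome when the hubs in $\mathcal X$ are measured in $Z$ and all other bases are unchanged. The outcomes outside $\mathcal X$ have the same law in $\mathsf Y$ and $\mathsf Y'$. By Holevo's bound and concavity of the von Neumann entropy, the further information obtained by measuring $\mathcal X$ is at most the entropy of its average state. The $Z$-basis probabilities of each qubit are conserved by~\eqref{eq:diag}, so this entropy is at most $\sum_{i\in\mathcal X}\hb(\eta_{v_i})$. It remains to bound $I(\theta;\mathsf Y')$.

The logarithmic Sobolev inequality on the cube~\cite{Gross} states that, for real $f$ and uniform $\theta$,
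\[
\E[f^2\log f^2]-\E[f^2]\log\E[f^2]\le\tfrac12\sum_a\E\bigl(f(\theta)-f(\theta^a)\bigr)^2 .
\]
Let $\mathsf P_\theta$ be the law of $\mathsf Y'$. Taking $f=\sqrt{\mathsf P_\theta(y)}$ and summing over $y$ gives
\begin{equation}\label{eq:lsi}
I(\theta;\mathsf Y')\le\tfrac12\sum_a\E_\theta\sum_y\Bigl(\sqrt{\mathsf P_\theta(y)}-\sqrt{\mathsf P_{\theta^a}(y)}\Bigr)^2 .
\end{equation}

Let $G_a(W)\in\{\pm1\}$ be the most likely value of $x_a$ given $W$. Since $\min\{q,1-q\}\le2q(1-q)$, it is wrong with probability at most $\Pr[z_a=-1\mid\omega]$. Regard $G_a$ as an observable diagonal in the basis defining $\mathsf Y'$. It commutes with $Z_a$.

The states before measurement satisfy $\psi_{\theta^a}=e^{\ii\phi Z_a}\psi_\theta$, with $\phi=2h\theta_aw_a$. On the other hand, $e^{\ii\phi G_a}\psi_\theta$ has the same outcome distribution as $\psi_\theta$. The sum over $y$ in~\eqref{eq:lsi} is therefore at most
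\[
\|(e^{\ii\phi Z_a}-e^{\ii\phi G_a})\psi_\theta\|^2
=\sin^2\phi\,\|(Z_a-G_a)\psi_\theta\|^2
\le16h^2w_a^2\Pr[z_a=-1\mid\omega].\qedhere
\]
\end{proof}

The central estimate is that both terms in Lemma~\ref{lem:info} can be made small for every schedule. Its proof is in Appendix~\ref{app}.

\begin{lem}\label{lem:tradeoff}
Let $t\ge M$ and $1\le\Lambda\le M$. There is a choice of $\mathcal X$, depending only on the experiment, on $\Lambda$ and on the hub positions, for which
\[
\E\sum_{i\in\mathcal X}\hb(\eta_{v_i})=\cO\!\left(\frac{m\log^3M}{\Lambda}\right),\qquad
\E\sum_aw_a^2\,\mathbf 1_{z_a=-1}=\cO\bigl(\Lambda t^2\sqrt S\log^3M\bigr).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
We claim that every experiment of duration $t$ satisfies
\begin{equation}\label{eq:rate}
\E I_\omega=\cO\bigl(ht\sqrt m\,S^{1/4}\log^3M\bigr).
\end{equation}
If $ht\le1/M$, Lemma~\ref{lem:info} with $\mathcal X=\emptyset$ gives $I_\omega\le8h^2t^2S\le8ht$. Otherwise $t\ge M$, because $h\le M^{-2}$. Put $\Lambda=\sqrt m/(htS^{1/4})$, so that $\Lambda\le M$ and
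\[
m/\Lambda=\Lambda h^2t^2\sqrt S=ht\sqrt m\,S^{1/4}.
\]
If $\Lambda<1$, the bound $I_\omega\le km\log2$ gives~\eqref{eq:rate}. If $\Lambda\ge1$, Lemmas~\ref{lem:info} and~\ref{lem:tradeoff} give it.

The experiments are non-adaptive, so their outcomes are independent given $(\theta,\omega)$. The information in the full transcript, conditioned on $\omega$, is then at most the sum of the individual informations. By~\eqref{eq:rate}, this sum is $\cO(hT\sqrt m\,S^{1/4}\log^3M)$. By~\eqref{eq:signs}, Fano's inequality for each sign, and concavity of $\hb$, the information is at least $S(\log2-\hb(5/12))$. Hence $T=\Omega(S^{3/4}/(h\sqrt m\log^3M))$. Substituting $S=\Theta(M)$, $m=S^{1/k}$ and $h=12\epsilon S^{-1/p}$ finishes the proof.
\end{proof}

\section{Discussion}

For non-adaptive Pauli pulses, the GHZ states of~\cite{MFPT} give a provable polynomial advantage over all product states once three-body terms are allowed. A constant error on each qubit removes this advantage for every choice of entangled states and measurements, and product states then become optimal up to logarithmic factors.

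In the noiseless product case, the exponent in Table~\ref{tab} remains between $3/4-1/(2k)$ and $1-1/k$. For $k=3$ these values are $7/12$ and $2/3$. Both lower bounds also rely on the pulses being chosen before the hubs are located, and on Pauli pulses keeping the evolution diagonal. They make no claim about adaptive schedules or general single-qubit rotations. It would be useful to know whether either resource improves Theorem~\ref{thm:upper} under the same noise.

\appendix
\section{Technical lemmas for the lower bound}\label{app}

We keep the setting of Section~\ref{sec:product}, with independent positions and $t\ge M$. Define a measure on the set of positions by
\[
\kappa(A)=M^{-2}\sum_{v\in A}\eta_v .
\]
Its total mass is at most one. For functions on $[0,t]$, let $\langle f,g\rangle=t^{-1}\int_0^tfg$. Define the symmetric neighbourhood relation
\[
N(v)=\{v':|\langle s_v,s_{v'}\rangle|\ge1/t\}.
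\]
For a group $V_\ell$ and $B\in\mathcal B_\ell$, put
\[
f_B(v)=\Bigl\langle s_v,\prod_{i\in B}s_{v_i}\Bigr\rangle\in[-1,1].
\]
The target $a=\{i\}\cup B$, with $i\in V_\ell$, has $w_a=tf_B(v_i)$. The symbol $\Pr_B$ refers to a uniform $B\in\mathcal B_\ell$.

\subsection{The records left by the witnesses}

Given the hub positions, a group $V_\ell$ and a sign vector $\sigma\in\{\pm1\}^{km}$, define
\[
U_\sigma=\bigcup_{i\in V_\ell:\,\sigma_i=-1}N(v_i),\qquad
q_\sigma(v)=\Pr_B\bigl[\sigma_B=1,\ |f_B(v)|\ge1/t\bigr],
\]
\[
J(\sigma)=\int_{U_\sigma}\min\{1/m,q_\sigma\}\,d\kappa .
\]
A witness in $U_\sigma$ sees one contribution to its field that changes sign when $x$ is replaced by $x\sigma$. The quantity $q_\sigma$ governs its chance of seeing another that does not. Having both lets it distinguish $x$ from $x\sigma$.

\begin{lem}\label{lem:witness}
Let $C_0=32k$, and let $\mathcal X$ be determined by the hub positions. For each group $V_\ell$, we have $\Pr[J(z)>C_0/d]\le1/S$.
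\end{lem}

\begin{proof}
Condition on the hub positions. The law $\pi$ of $x$ is now fixed. Given $x$ and $\omega$, the witness outcomes are independent. A witness at position $v$ that is measured in $X$ or $Y$ has mean outcome
\[
r_v\cos(2\Phi(x)+\phi_v),\qquad r_v^2=4\eta_v(1-\eta_v)\ge2\eta_v .
\]
Here $\phi_v$ is fixed by its preparation and basis, and $\Phi(x)=\sum_c\alpha_cw_{\{j\}\cup c}\,x_c$ is the sum over its terms $\alpha_cZ_jZ_c$.

Fix $x$ and $\sigma$. Split $\Phi(x)=\Phi_++\Phi_-$ according to the sign of $\sigma_c$, so that $\Phi(x\sigma)=\Phi_+-\Phi_-$. The outcome distributions of the witness under $x$ and $x\sigma$ satisfy
\[
\TV^2=r_v^2\sin^2(2\Phi_++\phi_v)\sin^2(2\Phi_-).
\]
The two sums involve disjoint sets of independent coefficients. If each contains a term with $|w|\ge1$, then~\eqref{eq:sine} and $\BC\le1-\TV^2/2$ give
\[
\E_\alpha\BC\le1-(3/8)^2\eta_v\le1-\eta_v/8 .
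\]
This bound is trivially valid for a witness measured in $Z$, where $\eta_v=0$.

For a witness of $V_\ell$ at $v\in U_\sigma$, the sum $\Phi_-$ always contains such a term. The sum $\Phi_+$ contains one with probability at least
\[
1-(1-q_\sigma(v))^m\ge\tfrac12\min\{1,mq_\sigma(v)\}.
\]
Averaging over the position, terms and coefficients of this witness gives $\E\,\BC\le1-mJ(\sigma)/16$. The $d$ witnesses of $V_\ell$ are drawn independently, and including the rest of $W$ cannot increase $\BC$. If $\mathsf Q_x$ is the law of $W$ given $x$, we thus have
\[
\E\,\BC(\mathsf Q_x,\mathsf Q_{x\sigma})\le e^{-SJ(\sigma)/16}.
\]

For fixed $\omega$, the probability $\Pr[W]$ is at least the geometric mean of $\Pr[x,W]$ and $\Pr[x\sigma,W]$. Therefore
\[
\Pr[z=\sigma\mid\omega]=\sum_{x,W}\frac{\Pr[x,W]\Pr[x\sigma,W]}{\Pr[W]}
\le\sum_x\sqrt{\pi(x)\pi(x\sigma)}\,\BC(\mathsf Q_x,\mathsf Q_{x\sigma}).
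\]
The square roots sum to at most one, so averaging over the witnesses gives $\Pr[z=\sigma]\le e^{-SJ(\sigma)/16}$. Summing over the $\sigma$ with $J(\sigma)>C_0/d$ gives at most $2^{km}e^{-2km}\le m^{-k}$.
\end{proof}

\subsection{A Bessel inequality for pulse sequences}

Positions with few neighbours have nearly orthogonal pulse sequences, so they cannot all carry a strong signal.

\begin{lem}\label{lem:bessel}
Let $\rho\ge1/t$, and suppose $\kappa(N(v)\cap A)\le\rho$ for all $v\in A$. Then $\int_Af_B^2\,d\kappa\le2\rho$ for every $B$.
\end{lem}

\begin{proof}
Let $Q=\int_Af_B^2\,d\kappa$ and $g=\int_Af_B(v)s_v\,d\kappa(v)$. Then $Q$ is the inner product of $g$ with the unit vector $\prod_{i\in B}s_{v_i}$. By Cauchy--Schwarz and $2|ab|\le a^2+b^2$,
\[
Q^2\le\langle g,g\rangle\le\int_Af_B(v)^2\int_A|\langle s_v,s_{v'}\rangle|\,d\kappa(v')\,d\kappa(v)\le(\rho+1/t)\,Q.\qedhere
\]
\end{proof}

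\subsection{Proof of Lemma~\ref{lem:tradeoff}}

Let $\nu=S^{-1/2}$, and let $\mathcal D$ be the set of powers of $1/2$ in $[\nu,1]$. Then $|\mathcal D|=\cO(\log M)$ and $\nu/2\ge1/t$.

\paragraph{Step 1: the layers and the set $\mathcal X$.}
Fix $\ell$ and the positions of the hubs outside $V_\ell$. For $u\in\mathcal D$ and $B\in\mathcal B_\ell$, start from
\[
A_{u,1}(B)=\{v:u/2<|f_B(v)|\le u\}.
\]
For $\rho\in\mathcal D$ in decreasing order, define
\begin{align*}
E_{u,\rho}&=\{v:u^2\Pr_B[v\in A_{u,\rho}(B)]>\Lambda\rho\},\\
A'_{u,\rho}(B)&=A_{u,\rho}(B)\setminus E_{u,\rho},\\
A_{u,\rho/2}(B)&=\{v\in A'_{u,\rho}(B):\kappa(N(v)\cap A'_{u,\rho}(B))\le\rho/2\}.
\end{align*}
We call $A'_{u,\rho}(B)\setminus A_{u,\rho/2}(B)$ the \emph{$(u,\rho)$ layer} of $B$. The last set constructed for $(u,B)$, whose second index lies in $[\nu/2,\nu)$, is a \emph{remainder}. By construction, all the sets $A_{u,\rho}(B)$, including the remainders, satisfy
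\begin{equation}\label{eq:degree}
\kappa(N(v)\cap A_{u,\rho}(B))\le\rho\qquad\text{for every }v\in A_{u,\rho}(B).
\end{equation}
Lemma~\ref{lem:bessel} gives $u^2\kappa(A_{u,\rho}(B))\le8\rho$. Averaging over $B$ and applying Markov's inequality gives $\kappa(E_{u,\rho})\le8/\Lambda$.

Put a hub of $V_\ell$ in $\mathcal X$ if its position lies in some $E_{u,\rho}$, and do this for each $\ell$. These sets do not depend on the positions of the hubs of $V_\ell$. Since $\hb(\eta)\le\eta\log(e/\eta)\le\eta\log M+1/M$, we obtain
\[
\E\sum_{i\in\mathcal X}\hb(\eta_{v_i})\le km\left(\frac{8|\mathcal D|^2\log M}{\Lambda}+\frac1M\right).
\]
As $\Lambda\le M$, this proves the first assertion.

\paragraph{Step 2: marked hubs.}
Call a hub \emph{marked} if its original basis is $X$ or $Y$ and $x_i$ takes its less likely value, with ties broken by a fixed rule. The pairs consisting of a hub's position and its mark are independent across hubs, and
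\begin{equation}\label{eq:marked}
\Pr[i\text{ is marked},\ v_i\in A]=\kappa(A).
\end{equation}
If $z_a=-1$, some $i\in a$ has $z_i=-1$, and then $z_{a\setminus\{i\}}=1$. The value of this hub is not part of $W$, so $i\notin\mathcal X$ and its original basis is $X$ or $Y$. Exactly one of $x_i,x'_i$ is the less likely value. Since $x$ and $x'$ are exchangeable,
\[
\E\sum_aw_a^2\,\mathbf 1_{z_a=-1}\le2t^2\sum_{\ell=1}^k\E\,\Sigma_\ell,\qquad
\Sigma_\ell=\sum_{\substack{B\in\mathcal B_\ell\\z_B=1}}\ \sum_{i\in\mathcal F}f_B(v_i)^2,
\]
where $\mathcal F$ is the set of marked hubs $i\in V_\ell$ with $z_i=-1$. It suffices to prove $\E\,\Sigma_\ell=\cO(\Lambda\sqrt S\log^3M)$.

Because $\mathcal F$ is disjoint from $\mathcal X$, each pair $(i,B)$ in this sum either has $|f_B(v_i)|<\nu$, or has $v_i$ in a remainder or a layer of $B$. Pairs of the first kind contribute at most $S\nu^2=1$. By~\eqref{eq:marked} and Lemma~\ref{lem:bessel}, the remainders contribute at most $|\mathcal D|\cdot dm\cdot2\nu=\cO(\sqrt S\log M)$ in expectation. It remains to treat the layers.

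\paragraph{Step 3: two likely events.}
Fix $u,\rho,B$ and $v\in A_{u,\rho}(B)$. By~\eqref{eq:degree} and~\eqref{eq:marked}, the number of marked hubs of $V_\ell$ positioned in $N(v)\cap A_{u,\rho}(B)$ is binomial with mean at most $m\rho$. By the Chernoff bound, it exceeds
\[
L_\rho=6m\rho+6\log_2M
\]
with probability at most $2^{-L_\rho}\le M^{-6}$. There are at most $M^5$ choices of $(u,\rho,B,v)$. With probability at least $1-1/M$, none of these counts exceeds its bound.

By Lemma~\ref{lem:witness}, with probability at least $1-1/S$ we also have
\begin{equation}\label{eq:good}
\int_{U_z}\min\{1/m,q_z\}\,d\kappa\le C_0/d .
\end{equation}
Since $\Sigma_\ell\le S$ always, the failure of either event contributes at most $2$ to its mean. We assume from now on that both events hold.

\paragraph{Step 4: the contribution of one layer.}
Fix $u,\rho\in\mathcal D$, abbreviate $A'(B)=A'_{u,\rho}(B)$, and define
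\[
y(v)=u^2\Pr_B[z_B=1,\ v\in A'(B)].
\]
The removal of $E_{u,\rho}$ ensures $y\le\Lambda\rho$. Every $v\in A'(B)$ has $|f_B(v)|\ge1/t$, so also $y\le q_z$. We choose a set $R\subseteq U_z$ in one of two ways.
\begin{itemize}
\item If $\rho<4C_0/m$, let $R=U_z$. Then $y\le4C_0\Lambda\min\{1/m,q_z\}$.
\item If $\rho\ge4C_0/m$, let $R=\{v\in U_z:q_z(v)\le1/m\}$. On $R$ we have $y\le\min\{1/m,q_z\}$. Moreover,~\eqref{eq:good} gives $\kappa(U_z\setminus R)\le C_0m/d\le C_0/m\le\rho/4$. Here we use $d\ge m^2$, that is, $k\ge3$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:R}
\kappa(U_z\setminus R)\le\rho/4,\qquad\int_Ry\,d\kappa\le4C_0^2\Lambda/d .
\end{equation}

Let $n_B$ be the number of hubs $i\in\mathcal F$ whose position lies in the $(u,\rho)$ layer of $B$. Each of them has $N(v_i)\subseteq U_z$ and $\kappa(N(v_i)\cap A'(B))>\rho/2$. By~\eqref{eq:R}, it follows that $\kappa(N(v_i)\cap A'(B)\cap R)\ge\rho/4$. By Step~3, a position in $A'(B)$ belongs to at most $L_\rho$ of these $n_B$ neighbourhoods. Hence
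\[
n_B\,\rho/4\le L_\rho\,\kappa(A'(B)\cap R).
\]
The contribution of the $(u,\rho)$ layers to $\Sigma_\ell$ is therefore at most
\[
u^2\sum_{B:\,z_B=1}n_B\le\frac{4L_\rho d}{\rho}\int_Ry\,d\kappa
\le16C_0^2\Lambda\frac{L_\rho}{\rho}=\cO(\Lambda\sqrt S\log M),
\]
because $m\le\sqrt S$ and $1/\rho\le\sqrt S$. Summing over the $\cO(\log^2M)$ pairs $(u,\rho)$ proves the second assertion. \qed

\end{document}
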